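\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\allowdisplaybreaks

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}[section]
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Superlinear Convergence of an Unmodified Interior Point Algorithm on a Reformulation of Every Rational Linear Semi-definite Feasibility Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Known superlinear convergence results for the predictor-corrector interior point algorithm with the HKM direction assume strict complementarity. They also either change the algorithm or restrict the problem and the initial iterate. In this paper, we show that it is enough to change the way the problem is written. Every linear semi-definite feasibility problem (LSDFP) with rational data can be transformed in polynomial time into an equivalent one on whose homogeneous model the unmodified algorithm either terminates or converges two-step Q-superlinearly, with R-order at least $1.07$. This holds for every initial iterate and all step lengths that the algorithm allows, including the longest step. Strict complementarity, nondegeneracy and strict feasibility are not assumed, and polynomial iteration complexity is retained when the initial iterate is the identity. For a strictly complementary, nondegenerate semi-definite program of order $n$ with real data and a known bound on its solution, an explicit reformulation of order $O(n^2)$ gives the same local rates. The rates are asymptotic, and the general reformulation can be extremely ill-conditioned.
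\end{abstract}

\section{Introduction}\label{sec:intro}

Semi-definite programs (SDPs) are routinely solved by primal-dual path following interior point algorithms. Linear semi-definite feasibility problems (LSDFPs), which include the nonstrict linear matrix inequalities of control theory, form a subclass of SDPs. This subclass also contains the optimality conditions of every SDP. We study the infeasible predictor-corrector algorithm of Potra and Sheng \cite{PSh,PS}, which uses the HKM direction. Its polynomial iteration complexity is well understood, but its local behavior is not.

For the HKM and NT directions, superlinear convergence under strict complementarity has been obtained by forcing the iterates into ever narrower neighborhoods of the central path \cite{KSS,LSZ,PS}. This is unnecessary for the AHO direction \cite{LM}. Without strict complementarity, Mohammad-Nezhad, Sampourmahani and Terlaky \cite{MST} prove superlinear convergence of a higher order AHO method, given a suitable reparametrization exponent and a uniform regularity condition on weighted paths. Sim \cite{Sim11,Sim19} leaves the algorithm unchanged, and considers strictly complementary LSDFPs with special initial iterates. In \cite{Sim22}, which is our starting point, Sim proposes to reformulate the problem. The algorithm is applied to the homogeneous model of a strictly complementary LSDFP, from a dual strictly feasible point found by solving an auxiliary SDP.

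This raises the question of how far reformulation alone can go. We show that for rational data it removes every assumption on the problem and every special condition on the initial iterate. On our reformulation, the path parameters $\mu_k$ of the unmodified algorithm satisfy
\begin{equation}\label{eq:rate}
\frac{\mu_{k+2}}{\mu_k}\to 0,\qquad \mu_k\le \exp(-1.07^{\,k})\ \text{ for all large } k,
\end{equation}
unless an exact solution is reached after finitely many iterations. If the LSDFP is feasible and the algorithm starts from the identity, the distance to its solution set is $O(\mu_k)$. The proof has two parts.
\begin{enumerate}[(i)]
\item We show that (\ref{eq:rate}) holds on every problem that is \emph{sharp} on the primal side (Theorem \ref{thm:sharp}). The reason is that the HKM direction treats the two variables differently. On a sharp problem, the off-diagonal error of the dual iterate has asymptotically no influence on the diagonal blocks.
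\item We show that sharpness can be produced by adding variables and constraints. For a strictly complementary, nondegenerate SDP with a known bound on its solution, the construction is short and explicit (Theorem \ref{thm:regular}). For an arbitrary rational LSDFP it takes polynomial time, preserves the solution set up to a linear bijection, and at most doubles the trace of each homogeneous solution. The last property is what preserves polynomial iteration complexity (Theorem \ref{thm:main}).
\end{enumerate}
We do not claim that $\mu_{k+1}/\mu_k\to0$ always holds. We do show that it can fail only at steps that follow a quadratic step. We also give no useful bound on when the fast phase begins, so nothing is claimed about deciding feasibility in polynomial time.

Sharpness is not a new notion. For homogeneous systems it is Pataki's characterization of well-behaved systems \cite[Theorem 3]{Pat}, and Nesterov and Tun\c{c}el \cite{NT} assume a sharp optimum to prove superlinear convergence of different algorithms. Facial reduction \cite{BW} produces a well-behaved system, but needs exact solutions of auxiliary SDPs. Ramana's dual \cite{Ram} restores strong duality at polynomial cost, but does not address local convergence. One cannot ask for a strictly feasible rational reformulation, since a feasible rational LSDFP may have no rational solution \cite{Sch}. Other borrowed ideas are credited where they are used.

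Section \ref{sec:model} introduces the homogeneous model and sharpness. Section \ref{sec:reform} constructs the reformulations, with one technical step left to the appendix. Section \ref{sec:alg} describes the algorithm and proves the convergence results. Section \ref{sec:concl} concludes the paper.

\subsection{Notations}

We write $S^n$, $S^n_+$ and $S^n_{++}$ for the symmetric, positive semi-definite and positive definite matrices of order $n$, and $\succeq$, $\succ$ for the associated orders. Orthogonality refers to the trace inner product, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The unit vectors are $e_i$, $\Diag$ forms block diagonal matrices, and $\sym(G)=(G+G^T)/2$. For $X\succ0$ and $Y\in S^n$, let
\[
\varrho(X,Y):=\|X^{1/2}YX^{1/2}-I\|=\big(\Tr((XY-I)^2)\big)^{1/2}.
\]
For $w\in\Re^d$, let $\hat w:=(1,w^T)^T$, with coordinates numbered from $0$. If $g$ is a scalar or matrix polynomial in $w$ of degree at most two, then $g[\Xi]$ is the linear function of $\Xi\in S^{d+1}$ with $g[\hat w\hat w^T]=g(w)$. A subspace is rational if it is given by rational equations. Polynomial time refers to the Turing model.

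\section{The Homogeneous Feasibility Model and Sharp Problems}\label{sec:model}

Given $C,A_1,\dots,A_m\in S^n$ and $b\in\Re^m$, consider the primal-dual SDP pair
\begin{equation}\label{eq:pair}
\begin{array}{l}
\min\{\Tr(CX)\ ;\ \Tr(A_iX)=b_i,\ i=1,\dots,m,\ X\succeq0\},\\[2pt]
\max\{b^Ty\ ;\ \sum_i y_iA_i+Y=C,\ Y\succeq0\}.
\end{array}
\end{equation}
A solution of (\ref{eq:pair}) is a feasible triple $(X,y,Y)$ with $XY=0$. Let $D$ solve the primal equations, and let $L=\{A_1,\dots,A_m\}^\perp$. Eliminating $y$ leaves the problem
\begin{equation}\label{eq:lcp}
X\in D+L,\qquad Y\in C+L^\perp,\qquad X,Y\succeq0,\qquad XY=0.
\end{equation}
When $D=C=0$, we call (\ref{eq:lcp}) the \emph{homogeneous model of $L$}.

An LSDFP asks for a matrix $X$ with
\begin{equation}\label{eq:lsdfp}
\Tr(A_iX)=b_i,\quad i=1,\dots,m,\qquad X\in S^n_+.
\end{equation}
Its homogeneous feasibility model \cite{PSh}, written as a complementarity problem as in \cite{Sim22}, is the homogeneous model of
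\begin{equation}\label{eq:L}
L=\{\Diag(X,\tau)\in S^{n+1}\ ;\ \Tr(A_iX)=b_i\tau,\ i=1,\dots,m\}.
\end{equation}

\begin{definition}
Problem (\ref{eq:lcp}) is \emph{sharp} if it has a solution $(X^*,Y^*)$ with $X^*+Y^*\succ0$ such that
\begin{equation}\label{eq:sharp}
S\in L,\ \ Y^*SY^*=0\quad\Longrightarrow\quad Y^*S=0.
\end{equation}
\end{definition}

\begin{remark}
A sharp problem may have many solutions. An example of a sharp problem is the Max-Cut relaxation when it has a strictly complementary solution with $X^*=xx^T$, $x\in\{\pm1\}^n$. Indeed, $Y^*SY^*=0$ then means that $S=xu^T+ux^T$ for some $u$, and this matrix has zero diagonal only if $u=0$.
\end{remark}

We also need block diagonal pairs. In these, the data and the variables $X,Y$ in (\ref{eq:pair}) are confined to a fixed block diagonal pattern. A single block is allowed.

\begin{definition}
A block diagonal pair (\ref{eq:pair}) is \emph{regular} if it has exactly one solution $(X^*,y^*,Y^*)$, and $X^*+Y^*\succ0$.
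\end{definition}

For linearly independent $A_i$, this amounts to strict complementarity together with primal and dual nondegeneracy \cite{AHO97}. The following facts are standard (compare \cite{AHO98}). By the \emph{optimality equations} we mean the linear equations in (\ref{eq:pair}) together with $XY+YX=0$.

\begin{lemma}\label{lem:regular}
\begin{enumerate}[(a)]
\item A zero of the optimality equations with $X+Y\succ0$ is a solution.
\item Such a zero is the only solution if and only if the Jacobian of the optimality equations is nonsingular there.
\item Regularity and the ranks of $X^*,Y^*$ persist under small changes of the data, and the solution varies continuously.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $(X+Y)^2=(X-Y)^2$, so $X+Y=|X-Y|$. Hence $X$ and $Y$ are the positive and negative parts of $X-Y$.

(b) The solution set is convex, so an isolated solution is unique. Conversely, let $(\dot X,\dot y,\dot Y)$ lie in the kernel of the Jacobian. Then $\Tr(\dot X\dot Y)=0$. In a basis in which $X$ and $Y$ are diagonal,
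\[
(X_{ii}+X_{jj})\dot Y_{ij}+(Y_{ii}+Y_{jj})\dot X_{ij}=0.
\]
Thus $\dot X_{ij}\dot Y_{ij}\le0$ for all $i,j$, and so all these products vanish. It follows that $\dot X$ is supported on the range of $X$, and $\dot Y$ on the range of $Y$. A small step along the kernel vector is therefore again a solution. If the solution is unique, the vector is zero.

(c) Apply the implicit function theorem, (a) and (b). The two ranks cannot drop locally, and their sum is $n$.
\end{proof}

\section{Sharp Reformulations}\label{sec:reform}

\subsection{A Regular Semi-definite Program}

Let (\ref{eq:pair}) be regular, and let $\Gamma$ exceed all eigenvalues of $X^*$ and $Y^*$. Consider the affine space of triples $(X,y,Y)$ that satisfy the linear equations in (\ref{eq:pair}) and $\Tr(CX)=b^Ty$. Parametrize it bijectively by a subset $w\in\Re^d$ of its coordinates, so that $d\le n(n+1)/2$ and $X,y,Y$ are affine functions of $w$. Let $w^*$ correspond to the solution, and put $\Xi^*=\hat w^*\hat w^{*T}$. Define
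\begin{align*}
\mathcal R&:=\{\Xi\in S^{d+1}\ ;\ (XY+YX)[\Xi]=0\},\\
\mathcal B(\Xi)&:=\Diag\big(\Xi,\ (\Gamma X-X^2)[\Xi],\ (\Gamma Y-Y^2)[\Xi]\big).
\end{align*}
The LSDFP given by $\Xi\in\mathcal R$, $\Xi_{00}=1$ and $\mathcal B(\Xi)\succeq0$ is a Shor relaxation of the optimality conditions, and $\Xi^*$ solves it.

\begin{proposition}\label{prop:ray}
There is a matrix $E\succeq0$, orthogonal to $\mathcal B(\mathcal R)$, such that $E+\mathcal B(\Xi^*)\succ0$ and
\begin{equation}\label{eq:ray}
\Xi\in\mathcal R,\ \ E\mathcal B(\Xi)E=0\quad\Longrightarrow\quad\Xi=\Xi_{00}\,\Xi^*.
\end{equation}
Consequently, the homogeneous model of $\mathcal B(\mathcal R)$ is sharp, and the positive semi-definite elements of $\mathcal B(\mathcal R)$ are the nonnegative multiples of $\mathcal B(\Xi^*)$.
\end{proposition}
\begin{proof}
Define $M\succeq0$ by $\hat w^TM\hat w=\Tr(Y^*X^2)+\Tr(X^*Y^2)$. This expression vanishes at $w^*$. If it vanishes at $w$, then $Y^*X=X^*Y=0$. In that case $w-w^*$ gives a kernel vector of the Jacobian, so $w=w^*$ by Lemma \ref{lem:regular}(b). Hence $\ker M$ is spanned by $\hat w^*$.

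Put $E=\Diag(M,Y^*,X^*)$. Then $E+\mathcal B(\Xi^*)\succ0$. For every $w$ we have $\Tr(XY)=0$ and $\Tr((X-X^*)(Y-Y^*))=0$. Therefore
\[
\Tr(E\mathcal B(\hat w\hat w^T))=\Gamma\Tr(Y^*X+X^*Y)=0.
\]
The matrices $\hat w\hat w^T$ span $S^{d+1}$, so $E$ is orthogonal to $\mathcal B(\mathcal R)$. In particular, $E\mathcal B(\Xi)=0$ whenever $\mathcal B(\Xi)\succeq0$.

If $E\mathcal B(\Xi)E=0$, then $M\Xi M=0$. Thus $\Xi=\Xi_{00}\Xi^*+\hat w^*u^T+u\hat w^{*T}$ for some $u=(0,\dot w^T)^T$. For every quadratic $g$, this gives $g[\Xi]=\Xi_{00}\,g(w^*)+g'(w^*)\dot w$. Take $g=XY+YX$. If $\Xi\in\mathcal R$, then $\dot w$ gives a kernel vector of the Jacobian, so $\dot w=0$. This proves (\ref{eq:ray}), and the remaining assertions follow.
\end{proof}

\subsection{An Arbitrary Rational Feasibility Problem}

For a subspace $L\subseteq S^n$, let $V(L)$ be the range of an element of maximum rank in $L\cap S^n_+$. It contains the range of every element of $L\cap S^n_+$. The next proposition, proved in the appendix, describes $V(L)$ exactly without computing it.

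\begin{proposition}\label{prop:face}
Given a rational subspace $L\subseteq S^n$, one can construct in polynomial time a regular block diagonal pair with rational data, an integer $\Gamma$ larger than the norm of its solution $(X^*,y^*,Y^*)$, and a rational affine map $y\mapsto K(y)\in\Re^{n\times n}$ such that $\ker K(y^*)=V(L)$.
\end{proposition}

We would like to add the equations $K(y^*)X=0$ to those of $L$. Their coefficients are unknown and may be irrational. However, each copy of the ray in Proposition \ref{prop:ray} multiplies one variable by these coefficients.

\begin{proposition}\label{prop:lift}
Given a rational subspace $L\subseteq S^n$, one can construct in polynomial time a rational subspace $L'\subseteq S^p$ with the following properties.
\begin{enumerate}[(a)]
\item The leading $n\times n$ block $X$ of every $X'\in L'$ lies in $L$.
\item The map $X'\mapsto X$ is a bijection from $L'\cap S^p_+$ onto $L\cap S^n_+$, and $\Tr X'\le2\Tr X$ for $X'\in L'\cap S^p_+$.
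\item The homogeneous model of $L'$ is sharp.
\end{enumerate}
\end{proposition}
\begin{proof}
Form $\mathcal R$ and $\mathcal B$ for the pair in Proposition \ref{prop:face}, and put $K^*=K(y^*)$. Let the index $a$ run over $0$ and the pairs $ij$ with $1\le i,j\le n$. Let $L'$ consist of the matrices
\[
X'=\Diag\big(X,\ (\gamma\mathcal B(\Xi^a))_a\big),\qquad X\in L,\quad \Xi^a\in\mathcal R,
\]
that satisfy
\begin{equation}\label{eq:link}
\Xi^0_{00}=\Tr X,\qquad \Xi^{ij}_{00}=\Tr X+X_{ij},\qquad \sum_{i,j}K[\Xi^{ij}-\Xi^0]\,e_ie_j^T=0.
\end{equation}
Here $1/\gamma$ is $(2n^2+1)\Gamma^2$ times the order of $\mathcal B(\Xi^*)$. Property (a) is clear. If every $\Xi^a$ is a multiple of $\Xi^*$, then the last equation in (\ref{eq:link}) reads $K^*X=0$.

If $X'\succeq0$, then $\Xi^a=\Xi^a_{00}\Xi^*$ by Proposition \ref{prop:ray}, so $X$ determines $X'$. Conversely, let $X\in L\cap S^n_+$. Then $K^*X=0$, and the numbers $\Xi^a_{00}$ prescribed by (\ref{eq:link}) lie between $\frac12\Tr X$ and $2\Tr X$. Hence $X$ extends to an element of $L'\cap S^p_+$. The diagonal entries of $\mathcal B(\Xi^*)$ are at most $\Gamma^2$, which gives the trace bound in (b).

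For (c), let $T$ have maximum rank in $L\cap S^n_+$, and let $T'$ be its extension. If $T=0$, then $L'\cap S^p_+=\{0\}$. In this case $L'^\perp$ contains a positive definite matrix, and the model is sharp.

Suppose that $T\ne0$, so that all the $\Xi^a$ in $T'$ are positive multiples of $\Xi^*$. By (\ref{eq:ray}), the linear function $\Tr(K^{*T}K^*X)$ on $L'$ vanishes whenever all the matrices $E\mathcal B(\Xi^a)E$ vanish. It therefore equals $\sum_a\Tr(H^aE\mathcal B(\Xi^a)E)$ for some symmetric matrices $H^a$. Thus, for every $\lambda$,
\[
Y':=\Diag\big(\gamma K^{*T}K^*,\ (\lambda E-EH^aE)_a\big)\in L'^\perp.
\]
For large $\lambda$, each $\lambda E-EH^aE$ is positive semi-definite with the same range as $E$. Then $Y'\succeq0$ and $T'+Y'\succ0$. Finally, let $X'\in L'$ satisfy $Y'X'Y'=0$. By (\ref{eq:ray}), all its $\Xi^a$ are multiples of $\Xi^*$. Hence $K^*X=0$, and so $Y'X'=0$.
\end{proof}

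\section{An Infeasible Interior Point Algorithm on Sharp Problems}\label{sec:alg}

The algorithm for (\ref{eq:lcp}) uses the neighborhoods
\[
\mathcal N(\beta,\mu):=\{(X,Y)\in S^n_{++}\times S^n_{++}\ ;\ \varrho(X,Y/\mu)\le\beta\}
\]
and the HKM equation
\begin{equation}\label{eq:newton}
\Delta Y+\sym(Y\Delta X X^{-1})=\sigma\mu X^{-1}-Y.
\end{equation}

\begin{algorithm}[Potra and Sheng \cite{PS}]\label{alg}
Let $0<\beta_1<\beta_2<1/2$ satisfy $\beta_2^2/(2(1-\beta_2)^2)\le\beta_1$. Choose $(X_0,Y_0)\in\mathcal N(\beta_1,\mu_0)$, where $\mu_0=\Tr(X_0Y_0)/n$. For $k=0,1,\dots$, do the following.
\begin{description}
\item[($a1$) Predictor step.] Solve (\ref{eq:newton}) at $(X_k,Y_k,\mu_k)$ with $\sigma=0$, subject to $X_k+\Delta X\in D+L$ and $Y_k+\Delta Y\in C+L^\perp$.
\item[($a2$) Step length.] Put
\[
\delta=\frac{\|X_k^{-1/2}\Delta X\Delta YX_k^{1/2}\|}{\mu_k},\qquad
\alpha_1=\frac{2}{\sqrt{1+4\delta/(\beta_2-\beta_1)}+1}.
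\]
Let $\alpha_2$ be the supremum of those $\alpha'\in[0,1)$ for which $(X_k+\alpha\Delta X,Y_k+\alpha\Delta Y)\in\mathcal N(\beta_2,(1-\alpha)\mu_k)$ for all $\alpha\in[0,\alpha']$. Choose any $\bar\alpha\in[\alpha_1,\alpha_2]$, and set
\[
(\bar X,\bar Y)=(X_k,Y_k)+\bar\alpha(\Delta X,\Delta Y),\qquad\mu_{k+1}=(1-\bar\alpha)\mu_k.
\]
If $\bar\alpha=1$, terminate with the solution $(\bar X,\bar Y)$.
\item[($a3$) Corrector step.] Solve (\ref{eq:newton}) at $(\bar X,\bar Y,\mu_{k+1})$ with $\sigma=1$, subject to $\Delta X\in L$ and $\Delta Y\in L^\perp$. Set $(X_{k+1},Y_{k+1})=(\bar X+\Delta X,\bar Y+\Delta Y)$.
\end{description}
\end{algorithm}

It is shown in \cite{PS} that the linear systems are uniquely solvable, that $\alpha_1\le\alpha_2$, and that $(\bar X,\bar Y)\in\mathcal N(\beta_2,\mu_{k+1})$ and $(X_{k+1},Y_{k+1})\in\mathcal N(\beta_1,\mu_{k+1})$ whenever $\bar\alpha<1$. From now on we consider runs that do not terminate.

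\begin{remark}
The dual HKM direction of \cite{Sim11,Sim22} is obtained by interchanging $X$ and $Y$. Our results on homogeneous models therefore apply to that direction too, provided the subspace and its orthogonal complement are passed to the algorithm in the opposite order. We make no claim for the NT direction.
\end{remark}

The next lemma says that a corrector step is accurate as soon as \emph{one} of the two variables is well centered. For linear programming, this principle is due to Gonzaga and Tapia \cite{GT}.

\begin{lemma}\label{lem:corr}
Let $M$ be a subspace of symmetric matrices, let $X,Y\succ0$, and suppose that $h:=\varrho(X,Y)<1/2$. Let $(P,Q)\in M\times M^\perp$ solve
\begin{equation}\label{eq:block}
Q+\sym(YPX^{-1})=X^{-1}-Y.
\end{equation}
Let either $g=\varrho(X,Y')$ with $0\prec Y'\in Y+M^\perp$, or $g=\varrho(X',Y)$ with $0\prec X'\in X+M$. Then $X+P\succ0$ and $\varrho(X+P,Y+Q)\le\frac53hg$.
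\end{lemma}
\begin{proof}
After a congruence and its contragredient, we may take $X=I$ and $Y=\Diag(v_i)$, where $|v_i-1|\le h$. Put $a_{ij}=(v_i+v_j)/2$, and define the dual norms
\[
\|S\|_+^2=\sum a_{ij}S_{ij}^2,\qquad\|S\|_-^2=\sum S_{ij}^2/a_{ij}.
\]
Equation (\ref{eq:block}) reads $Q_{ij}+a_{ij}P_{ij}=(I-Y)_{ij}$. Since $\Tr(PQ)=0$,
\begin{equation}\label{eq:pyth}
\|P\|_+^2+\|Q\|_-^2=\|I-Y\|_-^2\le h^2/(1-h).
\end{equation}
In particular, $\|P\|\le h/(1-h)<1$, so $I+P\succ0$.

In the first case,
\[
\|P\|_+^2=\Tr(P(I-Y))=\Tr(P(I-Y'))\le\|P\|_+\,g/\sqrt{1-h}.
\]
In the second case, $X'-Y^{-1}=Y^{-1/2}RY^{-1/2}$ with $\|R\|=g$. As $a_{ij}/(v_iv_j)\le1/(1-h)$,
\[
\|Q\|_-^2=\Tr(Q(Y^{-1}-I))=\Tr(Q(Y^{-1}-X'))\le\|Q\|_-\,g/\sqrt{1-h}.
\]
In both cases, (\ref{eq:pyth}) now gives $\|P\|_+\|Q\|_-\le hg/(1-h)$.

The symmetric part of $(I+P)(Y+Q)-I$ is $\sym(PQ)$. Since $\Tr(G^2)\le\|\sym(G)\|^2$ for every square $G$, we have $\varrho(I+P,Y+Q)\le\|\sym(PQ)\|$. Put $A=PY^{1/2}$ and $B=QY^{-1/2}$. Then
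\[
4\sym(PQ)=(A+B)(A+B)^T-(A-B)(A-B)^T.
\]
The two matrices on the right are positive semi-definite, and each has trace $\|A\|^2+\|B\|^2$. The norm of their difference is at most $\sqrt2$ times this trace. Replacing $(A,B)$ by $(tA,B/t)$ and optimizing over $t$ gives $\|\sym(PQ)\|\le\|A\|\|B\|/\sqrt2$.

Finally, $\|A\|=\|P\|_+$. Also $\|B\|\le\|Q\|_-/\sqrt{1-h^2}$, because $a_{ij}^2/(v_iv_j)\le1/(1-h^2)$. Hence
\[
\|\sym(PQ)\|\le\frac{hg}{\sqrt2(1-h)\sqrt{1-h^2}}\le\frac4{\sqrt6}\,hg\le\frac53\,hg.\qedhere
\]
\end{proof}

\subsection{Estimates for One Iteration}

Assume that (\ref{eq:lcp}) is sharp. Constants in $O(\cdot)$ may depend on the problem, the initial iterate and $\beta_1,\beta_2$, but not on $k$ or on the step lengths.

Choose an orthonormal basis in which $X^*=\Diag(X^*_B,0)$ and $Y^*=\Diag(0,Y^*_N)$, with $X^*_B,Y^*_N\succ0$. Partition every symmetric matrix accordingly:
\[
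S=\begin{pmatrix}S_B&S_U\\S_U^T&S_N\end{pmatrix}.
\]
Empty blocks are ignored. We write $O(a\,|\,b)$ for a matrix whose diagonal blocks are $O(a)$ and whose off-diagonal blocks are $O(b)$.

Let $L_B=\{S_B\ ;\ S\in L,\ S_N=0\}$ and $L_N=\{S_N\ ;\ S\in L\}$. Condition (\ref{eq:sharp}) says that $S_N=0$ implies $S_U=0$ on $L$. Every $T\in L_N$ is the $N$ block of an element of $L$ of norm $O(\|T\|)$. It follows that
\begin{align}
S\in L\ &\Longrightarrow\ S_N\in L_N,\quad\|S_U\|+\dist(S_B,L_B)=O(\|S_N\|),\label{eq:factP}\\
W\in L^\perp\ &\Longrightarrow\ W_B\in L_B^\perp,\quad\dist(W_N,L_N^\perp)=O(\|W_B\|+\|W_U\|).\label{eq:factD}
\end{align}

Let $(X,Y)$ be an iterate or a predicted point, with parameter $\mu$, and let $\nu=\mu/\mu_0$. By induction,
\begin{equation}\label{eq:resid}
X-X^*-\nu(X_0-X^*)\in L,\qquad Y-Y^*-\nu(Y_0-Y^*)\in L^\perp.
\end{equation}
With $R=\Diag(I,\sqrt\mu I)$, we \emph{scale} primal matrices by $\tilde S=R^{-1}SR^{-1}$ and dual matrices by $\tilde W=RWR/\mu$. Equation (\ref{eq:newton}), the neighborhoods and the formula for $\delta$ keep their form, with $\mu$ replaced by $1$.

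\begin{lemma}\label{lem:bounds}
At all iterates and predicted points, $\tilde X$, $\tilde Y$ and their inverses are $O(1)$, and $\tilde X_U=O(\sqrt\mu)$. Moreover, there are $X^\circ\in D+L$ and $Y^\circ\in C+L^\perp$ with
\[
X^\circ=\Diag(X^\circ_B,0)=X+O(\mu),\qquad Y^\circ_B=0,\qquad Y^\circ=Y+O(\mu).
\]
\end{lemma}
\begin{proof}
The two matrices in (\ref{eq:resid}) are orthogonal, so
\[
\nu\Tr(XY_0+X_0Y)+(1-\nu)\Tr(XY^*+X^*Y)=O(\mu).
\]
Hence $X,Y=O(1)$ and $X_N,Y_B=O(\mu)$. Thus $\tilde X$ and $\tilde Y$ are bounded. So are their inverses, because the eigenvalues of $\tilde X\tilde Y$ are at least $1/2$.

Applying (\ref{eq:factP}) to the first matrix in (\ref{eq:resid}) gives $X_U=O(\mu)$ and the existence of $X^\circ$. The second matrix in (\ref{eq:resid}) has $B$ block $O(\mu)$. Subtract from it an element of $L^\perp$ of norm $O(\mu)$ with the same $B$ block, and add $Y^*$. This gives $Y^\circ$.
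\end{proof}

Let $(\tilde X,\tilde Y)$ be the $k$th iterate scaled with $\mu_k$. Let $(\check X,\check Y)$ be the following predicted point scaled with $\mu_{k+1}$. Define
\begin{gather*}
\theta_k=\mu_{k+1}/\mu_k,\qquad\omega_k=\|\tilde Y_U\|+\sqrt{\mu_k},\\
\eta_k=\max_{J\in\{B,N\}}\varrho(\tilde X_J,\tilde Y_J),\qquad
h_k=\max_{J\in\{B,N\}}\varrho(\check X_J,\check Y_J).
\end{gather*}
We use repeatedly that $\varrho$ is Lipschitz on compact sets of positive definite pairs.

\begin{proposition}\label{prop:pred}
We have $\mu_k\to0$, and
\begin{equation}\label{eq:pred}
\theta_k=O(\omega_k),\qquad h_k\le\eta_k+O\big(\sqrt{\mu_k/\theta_k}\big).
\end{equation}
Furthermore, $\check X_B=\tilde X_B+O(\sqrt{\mu_k})$ and $\check Y_N=\tilde Y_N+O(\sqrt{\mu_k})$.
\end{proposition}
\begin{proof}
Drop the index $k$ and put $s=\sqrt\mu$. Note that $s\le\omega=O(1)$. By Lemma \ref{lem:bounds},
\[
\tilde X-\tilde X^\circ=\Diag(0,\tilde X_N)+O(s^2\,|\,s),\qquad
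\tilde X^{-1}=\Diag(\tilde X_B^{-1},\tilde X_N^{-1})+O(s^2\,|\,s).
\]
Since $\tilde Y=O(1\,|\,\omega)$, we obtain
\[
\Theta:=\sym\big(\tilde Y(\tilde X-\tilde X^\circ)\tilde X^{-1}\big)
=\begin{pmatrix}0&\tilde Y_U/2\\\tilde Y_U^T/2&\tilde Y_N\end{pmatrix}+O(s\omega\,|\,s).
\]
In particular, $\Theta-\tilde Y^\circ=O(s\omega\,|\,\omega)$.

Let $(\Delta X,\Delta Y)$ be the predictor direction, and put $S=X+\Delta X-X^\circ\in L$. By (\ref{eq:newton}),
\[
\tilde Y+\Delta\tilde Y=\Theta-\sym(\tilde Y\tilde S\tilde X^{-1}).
\]
As $Y+\Delta Y-Y^\circ\in L^\perp$, it follows that
\[
\Tr(\tilde S\tilde Y\tilde S\tilde X^{-1})=\Tr\big(\tilde S(\Theta-\tilde Y^\circ)\big).
\]
The left side is at least a positive constant times $\|\tilde S\|^2$. By (\ref{eq:factP}), $\tilde S_U=O(s\|\tilde S\|)$, so the right side is $O(s\omega\|\tilde S\|)$. Therefore $\tilde S=O(s\omega)$, and
\begin{equation}\label{eq:dirs}
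\Delta\tilde X=-\begin{pmatrix}0&0\\0&\tilde X_N\end{pmatrix}+O(s\omega\,|\,s),\qquad
\Delta\tilde Y=-\begin{pmatrix}\tilde Y_B&\tilde Y_U/2\\\tilde Y_U^T/2&0\end{pmatrix}+O(s\omega\,|\,s).
\end{equation}

Thus $\delta=O(\omega)=O(1)$, so $\alpha_1$ is bounded away from zero and $\mu_k\to0$. Also $\theta\le1-\alpha_1=\alpha_1^2\delta/(\beta_2-\beta_1)=O(\omega)$. Rescaling the predicted point with $\theta\mu$, we get from (\ref{eq:dirs}) that
\begin{gather*}
\check X_B=\tilde X_B+O(s\omega),\qquad\check Y_N=\tilde Y_N+O(s\omega),\\
\check X_N=\tilde X_N+O(s\omega/\theta),\qquad\check Y_B=\tilde Y_B+O(s\omega/\theta),\\
\sqrt\theta\,\check Y_U=(1-\bar\alpha/2)\tilde Y_U+O(s).
\end{gather*}
Since $\check Y$ is bounded, the last relation gives $\omega=O(\sqrt\theta+s)$. If $\theta\ge\mu$, then $s\omega/\theta=O(\sqrt{\mu/\theta})$, which proves the bound on $h_k$. If $\theta<\mu$, that bound holds because $h_k=O(1)$.
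\end{proof}

\begin{proposition}\label{prop:corr}
For all large $k$, we have $h_k<1/2$ and
\begin{equation}\label{eq:corr}
\eta_{k+1}\le\tfrac53h_k\eta_k+O(\sqrt{\mu_k}),\qquad\omega_{k+1}=O(h_k+\sqrt{\mu_k}).
\end{equation}
\end{proposition}
\begin{proof}
Put $s=\sqrt{\mu_k}\ge\sqrt{\mu_{k+1}}$. The matrix $\check X$ is block diagonal up to $O(s)$, and $\varrho(\check X,\check Y)\le\beta_2$. Hence $h_k\le\beta_2+O(s)<1/2$ for large $k$.

Let $(\Delta\check X,\Delta\check Y)$ be the corrector direction scaled with $\mu_{k+1}$. Taking the inner product of (\ref{eq:newton}) with $\Delta\check X$ shows that $\Delta\check X=O(1)$, and then $\Delta\check Y=O(1)$. By (\ref{eq:factP}) and (\ref{eq:factD}), we have $\Delta\check X_U=O(s)$, and for $J\in\{B,N\}$ the pair $(\Delta\check X_J,\Delta\check Y_J)$ is within $O(s)$ of $L_J\times L_J^\perp$.

The product $\Delta\check X\check X^{-1}$ is block diagonal up to $O(s)$. So $\check Y_U$ contributes only $O(s)$ to the diagonal blocks of (\ref{eq:newton}), which read
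\[
\Delta\check Y_J+\sym(\check Y_J\Delta\check X_J\check X_J^{-1})=\check X_J^{-1}-\check Y_J+O(s).
\]
The linear map on the left, restricted to $L_J\times L_J^\perp$, has a uniformly bounded inverse, by the same inner product argument. Thus $(\Delta\check X_J,\Delta\check Y_J)$ is within $O(s)$ of the solution $(P_J,Q_J)$ of (\ref{eq:block}) for $M=L_J$ at $(\check X_J,\check Y_J)$. Moreover, $P_J=O(h_k)$.

Divide (\ref{eq:resid}) by the parameter, at the iterate and at the predicted point, and subtract. This shows that $\tilde Y_B\in\check Y_B+L_B^\perp$ and $\tilde X_N\in\check X_N+L_N$. We may therefore apply Lemma \ref{lem:corr} with $g=\varrho(\check X_B,\tilde Y_B)$ in block $B$, and with $g=\varrho(\tilde X_N,\check Y_N)$ in block $N$. Both numbers are at most $\eta_k+O(s)$ by Proposition \ref{prop:pred}. This proves the first estimate in (\ref{eq:corr}).

We have also shown that $\Delta\check X=O(h_k+s)$. The new scaled dual iterate is $\check X^{-1}-\sym(\check Y\Delta\check X\check X^{-1})$, so its $U$ block is $O(h_k+s)$. This proves the second estimate.
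\end{proof}

\subsection{Superlinear Convergence}

\begin{theorem}\label{thm:sharp}
Let (\ref{eq:lcp}) be sharp, with real data. Then every nonterminating run of Algorithm \ref{alg} satisfies (\ref{eq:rate}) and
\begin{equation}\label{eq:onestep}
\frac{\mu_{k+2}}{\mu_{k+1}}\le o(1)+O\left(\sqrt{\frac{\mu_k^2}{\mu_{k+1}}}\right).
\end{equation}
Moreover, there is a $c>0$ such that, for all large $k$, some solution $(X_k^\circ,Y^*)$ of (\ref{eq:lcp}) satisfies $\|X_k-X_k^\circ\|=O(\mu_k)$ and $X_k^\circ\succeq cX^*$.
\end{theorem}
\begin{proof}
Let $k$ be large. By Proposition \ref{prop:corr},
\begin{equation}\label{eq:contract}
\eta_{k+1}\le\tfrac56\eta_k+O(\sqrt{\mu_k}),
\end{equation}
so $\eta_k\to0$. By (\ref{eq:pred}) and (\ref{eq:corr}), $\theta_{k+1}=O(\eta_k+\sqrt{\mu_k/\theta_k})$, which gives (\ref{eq:onestep}). Multiplying by $\theta_k\le1$, we obtain
\begin{equation}\label{eq:twostep}
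\mu_{k+2}/\mu_k=O(\eta_k+\sqrt{\mu_k})\to0.
\end{equation}

Put $a_k=\max\{\eta_k,\mu_k^{1/3}\}$. Then $a_k\to0$, and (\ref{eq:contract}) shows that $a_k$ is eventually nonincreasing. There are two cases.
\begin{itemize}
\item If $\theta_k\le\mu_k^{1/3}$, then $\mu_{k+2}\le\mu_k^{4/3}$.
\item Otherwise, $h_k=O(a_k)$ by (\ref{eq:pred}). Then $\eta_{k+1}$ and $\eta_{k+2}$ are $O(a_k^{3/2})$, by (\ref{eq:corr}) and (\ref{eq:contract}). By (\ref{eq:twostep}), $\mu_{k+2}=O(a_k\mu_k)=O(a_k^4)$. Hence $a_{k+2}=O(a_k^{4/3})$.
\end{itemize}
In both cases, the product $\ln(1/a_k)\ln(1/\mu_k)$ grows by a factor of at least $1.32$ from $k$ to $k+2$. This product is at most $\ln^2(1/\mu_k)$, and $1.32^{1/4}>1.07$. This proves (\ref{eq:rate}).

For the last assertion, take the matrix $X^\circ$ in Lemma \ref{lem:bounds}. Its $B$ block is uniformly positive definite for large $k$.
\end{proof}

By (\ref{eq:onestep}), if $\mu_{k+2}/\mu_{k+1}$ stays away from zero along a subsequence, then $\mu_{k+1}=O(\mu_k^2)$ along that subsequence. We now apply the theorem to the two reformulations.

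\begin{theorem}\label{thm:regular}
Let (\ref{eq:pair}) be a regular pair of order $n$ with real data, and let $\Gamma$ exceed the eigenvalues of $X^*$ and $Y^*$. Apply Algorithm \ref{alg} to the homogeneous model of $\mathcal B(\mathcal R)$, which has order at most $n(n+1)/2+2n+1$. Then every nonterminating run satisfies (\ref{eq:rate}) and (\ref{eq:onestep}). If $\Xi_k$ is the leading block of order $d+1$ of the primal iterate, then $\Xi_k/(\Xi_k)_{00}=\Xi^*+O(\mu_k)$. Its zeroth row thus gives the solution of (\ref{eq:pair}) with error $O(\mu_k)$.
\end{theorem}
\begin{proof}
Combine Proposition \ref{prop:ray} and Theorem \ref{thm:sharp}. The matrices $X_k^\circ$ are multiples of $\mathcal B(\Xi^*)$, with factors bounded away from zero.
\end{proof}

We can now state the main result of the paper.

\begin{theorem}\label{thm:main}
Let (\ref{eq:lsdfp}) be any LSDFP with rational data. Let $L'\subseteq S^p$ be the subspace that Proposition \ref{prop:lift} constructs from (\ref{eq:L}) in polynomial time. Consider a nonterminating run of Algorithm \ref{alg} on the homogeneous model of $L'$, with arbitrary step lengths in $[\alpha_1,\alpha_2]$.
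\begin{enumerate}[(a)]
\item For every initial iterate in $\mathcal N(\beta_1,\mu_0)$, (\ref{eq:rate}) and (\ref{eq:onestep}) hold.
\end{enumerate}
Suppose now that the initial iterate is $(I,I)$. Let $X_k$ be the leading $n\times n$ block of the $k$th primal iterate, and let $\tau_k$ be its next diagonal entry.
\begin{enumerate}[(a),start=2]
\item For all $k$, $\mu_k\le(1-c/\sqrt p)^k$, where $c>0$ depends only on $\beta_1$ and $\beta_2$.
\item If (\ref{eq:lsdfp}) has a solution $X^\natural$, then for all $k$ and $i$,
\[
|\Tr(A_iX_k/\tau_k)-b_i|\le4(1+\Tr X^\natural)\,|\Tr A_i-b_i|\,\mu_k.
\]
Moreover, the distance from $X_k/\tau_k$ to the solution set of (\ref{eq:lsdfp}) is $O(\mu_k)$.
\item If (\ref{eq:lsdfp}) has no solution, then $\tau_k=O(\mu_k)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) follows from Proposition \ref{prop:lift}(c) and Theorem \ref{thm:sharp}.

Part (b) is the usual bound for homogeneous models \cite{PSh}, and we recall the argument. The endpoints of the full predictor step are orthogonal. Together with (\ref{eq:newton}), this gives $\Tr(\Delta X\Delta Y)=0$. The computation leading to (\ref{eq:pyth}), with $-Y$ in place of $I-Y$, then bounds $\delta$ by an absolute constant times $p$. Hence $\alpha_1\ge c/\sqrt p$.

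Denote the iterates by $(X'_k,Y'_k)$. They satisfy $X'_k\in L'+\mu_kI$ and $Y'_k\in L'^\perp+\mu_kI$. By Proposition \ref{prop:lift}(a),
\[
\Tr(A_iX_k)-b_i\tau_k=\mu_k(\Tr A_i-b_i).
\]
Let $T\in L'\cap S^p_+$ extend $\Diag(X^\natural,1)$. Then $\Tr(TY'_k)=\mu_k\Tr T$ and $Y'_k\succeq\frac12\mu_k(X'_k)^{-1}$. It follows that $T\preceq2\Tr(T)X'_k$. By Proposition \ref{prop:lift}(b),
\[
\tau_k\ge\frac1{2\Tr T}\ge\frac1{4(1+\Tr X^\natural)},
\]
which gives the inequality in (c).

Finally, by Theorem \ref{thm:sharp}, $\Diag(X_k,\tau_k)$ is within $O(\mu_k)$ of $L\cap S^{n+1}_+$. The iterates are bounded, so the lower bound on $\tau_k$ gives the distance estimate in (c). If (\ref{eq:lsdfp}) has no solution, then $\tau=0$ on $L\cap S^{n+1}_+$, which gives (d).
\end{proof}

\begin{remark}
The optimality conditions of a rational pair (\ref{eq:pair}) form a rational LSDFP in $\Diag(X,Y)$. Theorem \ref{thm:main}(c) therefore applies to every rational SDP pair that has optimal solutions with zero duality gap.
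\end{remark}

\begin{remark}
We have not used the one-step superlinear convergence stated in \cite[Theorem 4.1]{Sim22}. Its proof requires the initial dual matrix to be annihilated by the last group of rows left after a block elimination. As we read that elimination, a nonzero primal solution of the homogeneous model is a combination of those rows, and it cannot be orthogonal to a positive definite matrix. Our proofs are independent of this point.
\end{remark}

\section{Conclusion}\label{sec:concl}

We have shown that the predictor-corrector algorithm with the HKM direction converges two-step Q-superlinearly, with R-order greater than one, on every sharp problem. No change to the algorithm and no special initial iterate is needed. Every rational LSDFP has an equivalent sharp formulation that can be written down in polynomial time and that preserves polynomial iteration complexity. For rational data, strict complementarity and nondegeneracy of the given problem are therefore not needed for these rates. The general construction encodes doubly exponentially small numbers, and we do not propose it for computation. We have not settled whether a comparable result holds for the NT direction.

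\appendix
\section{Appendix: Proof of Proposition \ref{prop:face}}

We first describe $V(L)$ by a smooth point of a small system of quadratic equations. We then approximate this point by a chain of regular SDPs, whose last member rounds the approximation to an exact zero. Finally, we merge the chain into one SDP.

Polynomial systems for degenerate SDPs are constructed in a different way in \cite{KNZ}. Lemma \ref{lem:rigid} is in the spirit of the uniqueness of Kempf's optimal flag \cite{Kempf}. The simulation of arithmetic by SDPs goes back to \cite{TV}. Quantifier elimination is combined with repeated squaring in \cite{BLS}. The rounding step is an instance of the local exactness of the Shor relaxation \cite{CAPT}.

\subsection{The Flag of the Central Path}

For $\mu>0$, let $X(\mu)$ minimize $\Tr X-\ln\det X$ over $(L+\mu I)\cap S^n_{++}$. It is the unique element of this set with $X^{-1}-I\in L^\perp$. Let $\mu\le1$. Pairing $X(\mu)^{-1}-I$ with $X(\mu)-\mu I\in L$ gives
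\[
\Tr X(\mu)+\mu\Tr X(\mu)^{-1}=n(1+\mu).
\]
Hence $\frac{\mu}{2n}I\preceq X(\mu)\preceq2nI$. Pairing it with $X(\mu/2)+\frac\mu2I-X(\mu)\in L$ gives
\begin{equation}\label{eq:half}
\Tr\big(X(\mu)^{-1}X(\mu/2)\big)\le4n.
\end{equation}
Pairing it with $T\in L\cap S^n_+$ gives $T\preceq\Tr(T)X(\mu)$.

Factor $X(\mu)=G(\mu)\Diag(\lambda_i(\mu))G(\mu)^T$ by Cholesky's method, always pivoting on the first largest diagonal entry. Then $G(\mu)$ is a row permutation of a unit lower triangular matrix with entries in $[-1,1]$. The pivots $\lambda_i$ are nonincreasing in $i$ and lie between the extreme eigenvalues of $X(\mu)$.

All these functions of $\mu$ are semi-algebraic, so they have Puiseux expansions at $0$ \cite{BPR}. The permutation is constant for small $\mu$, the matrix $G(\mu)$ tends to an invertible $G^*$, and $\lambda_i\sim c_i\mu^{p_i}$ with $c_i>0$ and rational exponents $0\le p_1\le\dots\le p_n\le1$. The limit of $X(\mu)$ lies in $L\cap S^n_+$, and by the last pairing above it has maximum rank. Therefore
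\begin{equation}\label{eq:V}
V(L)=G^*\,\mathrm{span}\{e_i\ ;\ p_i=0\}.
\end{equation}
Put $L_*=(G^*)^{-1}L(G^*)^{-T}$, and for $w\in\Re$ put
\[
F_w=\{S\in S^n\ ;\ S_{ij}=0\text{ whenever }p_i+p_j>w\}.
\]

\begin{lemma}\label{lem:rigid}
Let $Z\in\Re^{n\times n}$ satisfy $ZS+SZ^T\in L_*+F_w$ for all $w$ and all $S\in L_*\cap F_w$. Then $Z_{ij}=0$ whenever $p_i>p_j$.
\end{lemma}
\begin{proof}
We first find a limit of the rescaled path. For small $\mu$, the matrices $H(\mu)=(G^*)^{-1}G(\mu)$ and $\Omega=G(\mu)^{-1}G(\mu/2)$ are unit lower triangular. By (\ref{eq:half}), $\Omega_{ij}=O(\mu^{(p_i-p_j)/2})$. For $i>j$,
\[
H_{ij}(\mu/2)-H_{ij}(\mu)=\sum_{j<l\le i}H_{il}(\mu)\,\Omega_{lj}.
\]
Since $H_{ij}\to0$, its Puiseux expansion shows that it has the same order as the left side. Induction on $i-j$ gives $H_{ij}=O(\mu^{(p_i-p_j)/2})$.

Put $R=\Diag(\mu^{p_i/2})$ and $U=G^*R$. Then $R^{-1}HR$ is bounded, so it converges to a unit lower triangular matrix. Consequently,
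\[
U^{-1}X(\mu)U^{-T}\to\bar X\succ0,\qquad\mu U^{-1}U^{-T}\to E_1,\qquad U^TU\to E_0.
\]
Here $E_1$ is supported on the entries with $p_i=p_j=1$, and $E_0$ on those with $p_i=p_j=0$.

Let $[S]_w$ retain the entries of $S$ with $p_i+p_j=w$, and let
\[
\bar L=\bigoplus_w\{[S]_w\ ;\ S\in L_*\cap F_w\}.
\]
Then $\dim\bar L=\dim L$. For $S\in F_w$ we have $\mu^{w/2}R^{-1}SR^{-1}\to[S]_w$. So the subspaces $U^{-1}LU^{-T}$ converge to $\bar L$, and their complements converge to $\bar L^\perp$. It follows that
\begin{equation}\label{eq:limit}
\bar X-E_1\in\bar L,\qquad\bar X^{-1}-E_0\in\bar L^\perp.
\end{equation}

Suppose that $s=\max\{p_i-p_j\ ;\ Z_{ij}\ne0\}$ is positive. Let $Z_0\ne0$ retain the entries of $Z$ with $p_i-p_j=s$. For $S\in L_*\cap F_w$, the matrix $ZS+SZ^T$ lies in $F_{w+s}$ and differs from an element of $L_*$ by an element of $F_w$. Hence
\[
Z_0[S]_w+[S]_wZ_0^T=[ZS+SZ^T]_{w+s}\in\bar L.
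\]
Also $Z_0E_1=0$ and $E_0Z_0=0$, because all $p_i$ lie in $[0,1]$. Thus $g=\exp(tZ_0)$ satisfies
\[
g\bar Lg^T=\bar L,\qquad gE_1g^T=E_1,\qquad g^TE_0g=E_0.
\]
By (\ref{eq:limit}), $g\bar Xg^T-\bar X$ is orthogonal to $\bar X^{-1}-E_0$. This says that $\Tr(\bar X^{-1}g\bar Xg^T)=n$ for all $t$, so $g$ is bounded in $t$. But $Z_0$ is nilpotent and nonzero, so $g$ is a nonconstant polynomial in $t$. This is a contradiction.
\end{proof}

\subsection{A Smooth System of Quadratic Equations}

A \emph{circuit} is a straight-line program with rational constants and the operations $+$, $-$, $\times$, $\sgn$ and $a\mapsto a^\dagger$. Here $a^\dagger=1/a$ for $a\ne0$, and $0^\dagger=0$.

\begin{lemma}\label{lem:system}
From a rational $L$ one can construct in polynomial time two circuits $\mathcal C_1,\mathcal C_2$ and rational polynomials $q_1,\dots,q_r$ of degree at most two in $z\in\Re^d$, where $z$ includes the entries of a matrix $K$, with the following properties. The point
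\[
z^*=\mathcal C_2\Big(\lim_{\mu\downarrow0}\mathcal C_1(X(\mu))\Big)
\]
is a common zero of the $q_i$, and its entries are at most $2^n$ in absolute value. The gradients $\nabla q_i(z^*)$ are linearly independent. Every common zero near $z^*$ has $\ker K=V(L)$.
\end{lemma}
\begin{proof}
Take as unknowns a matrix $G$ and, for each $a=(k,l,k',l')\in\{1,\dots,n\}^4$, two symmetric matrices $S^a$ and $\sigma^a$. Consider the equations
\begin{equation}\label{eq:system}
GS^aG^T\in L,\qquad\sigma^a_{ij}S^a_{ij}=0,\qquad(\sigma^a_{ij})^2=\sigma^a_{ij}.
\end{equation}
They depend only on $L$. Put $w_a=p_k+p_l$. One solution, the base point, is defined as follows. Take $G=G^*$. Let $S^{a*}$ be the orthogonal projection of $\sym(e_{k'}e_{l'}^T)$ onto $L_*\cap F_{w_a}$. Let $\sigma^{a*}_{ij}$ be $1$ if $p_i+p_j>w_a$, and $0$ otherwise.

A kernel vector of the Jacobian at the base point has $\dot\sigma^a=0$ and $\dot S^a\in F_{w_a}$. Writing $\dot G=G^*Z$, we also have
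\[
T^a:=ZS^{a*}+S^{a*}Z^T+\dot S^a\in L_*.
\]
Each nonzero space $L_*\cap F_w$ is spanned by matrices $S^{a*}$ with $w_a\le w$. So Lemma \ref{lem:rigid} gives $Z_{ij}=0$ for $p_i>p_j$. Hence $T^a\in L_*\cap F_{w_a}$, and congruence by $e^{\pm Z}$ preserves every $F_w$. Therefore
\begin{equation}\label{eq:param}
G=G^*e^Z,\qquad S^a=e^{-Z}(S^{a*}+T^a)e^{-Z^T},\qquad\sigma^a=\sigma^{a*}
\end{equation}
solves (\ref{eq:system}). As a function of the kernel vector, (\ref{eq:param}) has the inclusion as its derivative at zero.

Select a maximal set of equations in (\ref{eq:system}) whose gradients at the base point are independent. Locally, their zero set is a manifold whose dimension is that of the kernel, and it contains the points (\ref{eq:param}). So it consists locally of these points. The matrix $e^Z$ preserves $\mathrm{span}\{e_i\ ;\ p_i=0\}$. By (\ref{eq:V}), $G$ maps this span onto $V(L)$ at every such point.

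The selection is not known in advance, so we encode it in further unknowns. Replace each scalar equation $f=0$ in (\ref{eq:system}) by $f=\zeta u$ and $\zeta^2=\zeta$, with new unknowns $\zeta$ and $u$. At the base point put $u=0$, and put $\zeta=0$ for the selected equations and $\zeta=1$ for the others. All gradients are now independent, and nearby zeros satisfy the selected equations.

Next add the equations $\chi_i^2=\chi_i$ and $KG=\Diag(\chi)$, where $\chi_i=1$ at the base point exactly when $p_i>0$. Then $\ker K=V(L)$ at all nearby zeros. Finally, introduce an unknown and a defining equation for each product of two entries of $G$, which makes all equations quadratic. These additions preserve the independence of the gradients. Let $z^*$ be the extended base point. Its entries are at most $1$ in absolute value, except for those of $K$, which are at most $2^n$.

It remains to describe the circuits. The circuit $\mathcal C_1$ computes the pivoted factorization, using $\sgn$ to form the indicator vector of each pivot. It outputs $G(\mu)$, the $\lambda_i$, and the ratios $\lambda_i\lambda_j/(\lambda_i\lambda_j+\lambda_k\lambda_l)$. All these have limits. Such a ratio tends to zero exactly when $p_i+p_j>p_k+p_l$, and $\lambda_i\to0$ exactly when $p_i>0$.

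From the limits, $\mathcal C_2$ reads off $G^*$, $\sigma^{a*}$ and $\chi$. The rest of $z^*$ requires an inverse, orthogonal projections, and a maximal independent subset of a list of vectors. All of these are obtained from the Gram--Schmidt process, which needs no branching when $\dagger$ is used for division.
\end{proof}

\subsection{Chains of Regular Programs}

A \emph{gate} is a problem $\min_v\{f(u,v)\ ;\ F(u,v)\succeq0\}$, where $f$ and the block diagonal matrix $F$ are rational and jointly affine in the input $u$ and the variable $v$. For fixed $u$, it is the dual member of a pair (\ref{eq:pair}), and we call the primal matrix its \emph{multiplier}. The gate is \emph{regular at $u$} if this pair is regular and the optimal value of $f$ is positive. The minimizer is then its \emph{output}. In a \emph{chain} of gates, the inputs of each gate are affine functions of earlier outputs. A chain is regular if each gate is regular at its input.

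\medskip\noindent\emph{Arithmetic gates.} The problems
\begin{gather*}
\min\{1+v-a\ ;\ v\ge a\},\\
\min\Big\{1+v\ ;\begin{pmatrix}b&a\\a&v\end{pmatrix}\succeq0\Big\},\qquad
\min\Big\{1+b-v\ ;\begin{pmatrix}b&v\\v&1\end{pmatrix}\succeq0\Big\}
\end{gather*}
have outputs $a$, $a^2/b$ and $\sqrt b$, for $b>0$. In each case the optimal slack has corank one, and stationarity determines a unique nonzero multiplier. So these gates are regular. Together they perform addition, multiplication, division by a positive number, and square roots of positive numbers.

\medskip\noindent\emph{The central gate} (compare \cite{Nes}). Let $\Pi$ be the orthogonal projection onto $L$. For inputs $t>0$ and $\mu=t^2$, and a variable $v\in S^n$, put $X=\mu I+\Pi v$ and $Y=\mu I+v-\Pi v$. Consider
\[
\min\Big\{\Tr X+\Tr Y\ ;\begin{pmatrix}X&tI\\tI&Y\end{pmatrix}\succeq0\Big\}.
\]
The constraint says that $X\succ0$ and $Y\succeq\mu X^{-1}$. By orthogonality,
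\[
\mu\Tr(X+Y)=\Tr(XY)+n\mu^2\ge n\mu+n\mu^2.
\]
Equality holds exactly when $Y=\mu X^{-1}$, that is, when $X=X(\mu)$ and $Y=\mu X(\mu)^{-1}$.

A complementary multiplier has the form $[\,I\ \ {-X/t}\,]^TW[\,I\ \ {-X/t}\,]$ with $W\succeq0$. Stationarity means that $W-I\in L^\perp$ and $XWX/\mu-I\in L$. The matrix $W=X^{-1}$ satisfies these conditions and gives strict complementarity. The difference $\dot W$ of two solutions satisfies $\Tr(X\dot WX\dot W)=0$, so it vanishes. Hence the gate is regular.

\medskip\noindent\emph{The rounding gate.} Write $q_i(z)=\hat z^TQ_i\hat z$. Parametrize the affine space
\[
\{\Xi\in S^{d+1}\ ;\ \Xi_{00}=1,\ \Tr(Q_i\Xi)=0,\ i=1,\dots,r\}
\]
bijectively by a subset of its entries. For an input $W\in S^{d+1}$, minimize $1+\rho$ over these entries and $\rho$, subject to
\[
\Xi\succeq0,\qquad\begin{pmatrix}\rho&\xi^T\\\xi&I\end{pmatrix}\succeq0,
\]
where $\xi$ lists all entries of $\Xi-W$. This gate projects $W$ onto a spectrahedron. We read $K$ from the zeroth row of $\Xi$.

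Let $P$ be the orthogonal projector onto $(\hat z^*)^\perp$, and let $W^*=\hat z^*\hat z^{*T}-P$. At $W^*$, the unique minimizer has $\Xi=\hat z^*\hat z^{*T}$ and $\rho=d$. The second block has corank one, and stationarity in $\rho$ determines its multiplier, which is nonzero. The multiplier $\Omega$ of the first block must satisfy
\[
\Omega=2P+\gamma_0e_0e_0^T+\sum_i\gamma_iQ_i,\qquad\Omega\hat z^*=0.
\]
The last $d$ coordinates of the second equation give $\sum_i\gamma_i\nabla q_i(z^*)=0$. So all $\gamma_i$ vanish, and then $\gamma_0=0$. Thus $\Omega=2P$, and the gate is regular at $W^*$.

By Lemma \ref{lem:regular}(c), it is regular at every $W$ near $W^*$, with $\Xi$ of rank one. Then $\Xi=\hat z\hat z^T$ for a common zero $z$ near $z^*$, so $\ker K=V(L)$ \emph{exactly}.

Put $b_0=4^{n+1}+d$. Let $\mathcal U$ be the interior of the set of inputs $W$ at which the gate is regular, $\ker K=V(L)$, and all entries of the input and the output are at most $b_0$ in absolute value. We have shown that $W^*\in\mathcal U$.

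\subsection{Construction of the Regular Pair}

We say that a statement holds \emph{for nested small} $t_1,\dots,t_k$ if it holds for all sufficiently small $t_1>0$, all $t_2>0$ sufficiently small in terms of $t_1$, and so on.

\begin{lemma}\label{lem:transfer}
Consider prenex first-order formulas over the reals with a bounded number of quantifier blocks and rational polynomials of bounded degree. There is a polynomial $N(\ell)$ with the following property. If such a formula of bit length $\ell$ holds for nested small $t_1,\dots,t_k$, then it holds at $t_j=2^{-2^{jN(\ell)}}$, $j=1,\dots,k$.
\end{lemma}
\begin{proof}
By effective quantifier elimination \cite[Theorem 14.16]{BPR}, the formula is equivalent to a quantifier-free one in integer polynomials whose degrees and coefficient bit lengths are at most $\Delta=2^{\ell^{O(1)}}$. Choose $N$ so that $\Lambda:=2^N\ge\Delta+2$.

For nested small $t$, a nonzero polynomial has the sign of its lexicographically lowest term, where the exponent of $t_k$ is compared first. At $t_j=2^{-\Lambda^j}$, a monomial $t^\alpha$ equals $2^{-\Lambda e(\alpha)}$, with $e(\alpha)=\sum_j\alpha_j\Lambda^{j-1}$. The integers $e(\alpha)$ are distinct and are ordered in the same way. After division by the lowest monomial, the other terms sum to at most $2^\Delta\sum_{e\ge1}2^{-\Lambda e}<1$ in absolute value. So all signs agree.
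\end{proof}

The statements to which we apply this lemma have polynomial length, bounded degree and a bounded number of quantifier blocks. Indeed, semi-definiteness is expressed by a factorization, and the outputs of a chain by the optimality conditions of all its gates at once. Regularity says that a strictly complementary solution exists and that every solution equals it. The condition $\ker K=V(L)$ says that $KT=0$ for all $T\in L\cap S^n_+$, and that $K^TK+T\succ0$ for some such $T$.

\begin{proof}[Proof of Proposition \ref{prop:face}]
\emph{Step 1: reaching $\mathcal U$.} Extend $\mathcal C_2$ so that it outputs $W^*$. In both circuits, replace each $a^\dagger$ by $a/(a^2+t)$ and each $\sgn a$ by $a/\sqrt{a^2+t}$, with a separate parameter $t$ for every operation. For positive parameters, the modified circuits are continuous in their inputs and are computed by regular chains. Let the parameters tend to zero one at a time, in the order of execution. By continuity of the later operations, the iterated limit is the output of the original circuit.

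Compose the central gate with the two modified circuits. Take the limits in the parameters of $\mathcal C_1$ first, then in that of the central gate, and then in those of $\mathcal C_2$. The result is $W^*$. Number the parameters $t_1,\dots,t_k$ in the reverse order, and call the output $W(t)$.

For nested small $t_1,\dots,t_k,s$, we then have $W(t)\in\mathcal U$, and all outputs of the chain are at most $1/s$ in absolute value. Lemma \ref{lem:transfer} gives explicit values with these properties. Each is produced from $1/2$ by polynomially many squaring gates, and we include those for the $t_j$ in the chain.

\emph{Step 2: bounding the outputs.} Begin a new chain with the squaring gates that produce $s$. Append the chain of Step 1, with the constant terms of all its objectives and constraints multiplied by $s$. This preserves regularity and multiplies all outputs by $s$, so they are now at most $1$ in absolute value. From $a=sW_{ij}(t)$, recover
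\[
W_{ij}(t)=\frac14\left(\frac{(a+s)^2}{s^2}-\frac{(a-s)^2}{s^2}\right),
\]
and append the rounding gate. We obtain a regular chain of polynomial size, with gates $(f_j,F_j)$ and variables $v_j$, $j=1,\dots,J$. Its outputs are bounded by $(b_0+1)^2$, and its last gate has its input in $\mathcal U$.

\emph{Step 3: merging the gates.} For weights $\epsilon_j=\kappa_1\cdots\kappa_j$ with all $\kappa_i>0$, consider
\begin{equation}\label{eq:merged}
\min\Big\{\sum_j\epsilon_jf_j(v_1,\dots,v_j)\ ;\ F_j(v_1,\dots,v_j)\succeq0,\ j=1,\dots,J\Big\}.
\end{equation}
Write its multipliers as $\epsilon_jW_j$. The optimality equations become
\[
\sum_{i\ge j}\frac{\epsilon_i}{\epsilon_j}\nabla_{v_j}\big(f_i-\Tr(W_iF_i)\big)=0,\qquad W_jF_j+F_jW_j=0,\qquad j=1,\dots,J.
\]
They are polynomial in $\kappa$. At $\kappa=0$ they are the optimality equations of the chain. Their Jacobian there is block triangular, and its diagonal blocks are nonsingular by Lemma \ref{lem:regular}(b).

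By the implicit function theorem and Lemma \ref{lem:regular}, there is a $\bar\kappa>0$ such that the following holds whenever all $\kappa_i\le\bar\kappa$. Problem (\ref{eq:merged}) is regular. At its solution, every $f_j$ is positive, every variable is at most $(b_0+1)^2+1$ in absolute value, and the multiplier has norm at most $1$. The input of the last gate still lies in $\mathcal U$. Since $v_J$ occurs in no other gate, it solves the rounding gate for that input, and so $\ker K=V(L)$.

This statement holds for all small $\bar\kappa$. It has bounded degree when written with the conditions $0<\epsilon_j\le\bar\kappa\epsilon_{j-1}$, where $\epsilon_0=1$. By Lemma \ref{lem:transfer}, it holds for $\bar\kappa=2^{-2^N}$, with $N$ polynomial in the input size. We may therefore take $\epsilon_j=2^{-2^{N+j}}$.

\emph{Step 4: encoding the weights.} Put $a_i=2^{-2^i}$. Each term of the objective has the form $a_Mf$, where $M=N+j$ and $f=f_j$. Replace it by $r_M$, with new variables $r_1,\dots,r_M$ and the constraints
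\[
\begin{pmatrix}f&r_{i-1}\\r_{i-1}&r_i\end{pmatrix}\succeq0,\quad i=1,\dots,M,\qquad\text{where } r_0=f/2.
\]
These imply $r_i\ge a_if$. So the new problem has a unique minimizer, namely that of (\ref{eq:merged}) together with $r_i=a_if$.

Since $f>0$ there, the $i$th new block has rank one, and its multiplier has the form $\gamma_i(a_{i-1},-1)^T(a_{i-1},-1)$. Stationarity in the $r_i$ gives $\gamma_M=1$ and $\gamma_i=2a_i\gamma_{i+1}$, so all $\gamma_i$ lie in $(0,1]$. The inner products of the new blocks with their multipliers sum to
\[
\sum_{i=1}^M\gamma_i\big((r_i-a_if)-2a_{i-1}(r_{i-1}-a_{i-1}f)\big)=r_M-a_Mf.
\]
The conditions on the remaining multipliers are therefore those of (\ref{eq:merged}). Hence the new problem is regular, and it has the same matrix $K$ at its solution.

Its data are rational and are constructed in polynomial time. The bounds above on its variables and multipliers give an integer $\Gamma$, of polynomial bit length, that exceeds the norm of its solution.
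\end{proof}

\end{document}
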